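# Tight Bounds on the Budget for Attacking Similarity-Based Sign Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many signs an attacker may have to remove in order to bring the Signed Common Neighborhood score of every target link to zero, when any sign can be removed and all target scores start in $\{-1,0,1\}$. For the links within a group of $t$ nodes, the worst case is $t^{(1/2+o(1))t}$ removals, and it occurs even if only one target score is nonzero. For a $d$-degenerate target graph on $t$ nodes, the worst case is $(2t/d)^{\Theta(d\log 2d)}$. The lower bounds are unconditional and apply to every attack. The upper bounds hold in networks of any size and are achieved in polynomial time.**

## I. Introduction

Members of a network can evade similarity-based analysis by concealing some of their connections. This has been studied for link prediction in unsigned networks [1]–[3] and for weight prediction [4]. Godziszewski et al. [5] introduced the corresponding problem for sign prediction, in which the attacker removes the signs of some links in order to neutralize the similarity scores of the target links. They proved NP-hardness, singled out the case in which the targets are all pairs within a group of nodes, and proposed the Tally heuristic. A journal version [6] adds a fixed-parameter algorithm for eliminating common neighborhoods.

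These works ask how hard it is to find a cheap attack. A limit on any improvement of their algorithms comes from a different question: when does a cheap attack exist? If all signs are positive, the answer is simple. No removal increases a common neighborhood score, so the sum of the target scores is a sufficient budget. With both signs present, a score can be zero through cancellation, and repairing one target may expose others. We know of no earlier bound on how far this effect can go.

We give matching bounds for exact neutralization of the Signed Common Neighborhood measure when every sign is removable. In a group of $t$ nodes, a single unit of score can cost $t^{(1/2-o(1))t}$ removals, and the constant $1/2$ is optimal. Thus neither Tally nor any successor can guarantee success with a budget of $2^{O(t)}$ times the total absolute score. The lower bound extends to positive tolerances and to reversing the predictions. For sparse target graphs of fixed degeneracy $d$, the worst-case cost per unit of score is polynomial in $t$, and the degree of the polynomial is $\Theta(d\log 2d)$.

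The lower bounds use the ill-conditioned matrices of Alon and Vu [7], which extend a construction of Håstad [8]. Encoding such a matrix in the targets of one node achieves nothing, because the other endpoints can repair their scores independently. Our main task is to make removals expensive at both ends of the target links while wasting only $o(t)$ nodes. The matching attack combines the standard circuit bound for integer kernels [9, Ch. 4] with the layering of sparse graphs used by Barenboim and Elkin [10].

## II. Background

A *signed network* is a graph $G=(V,E,\sigma)$ with $\sigma:E\to\{+1,-1\}$. Let $A_{uw}=\sigma(\{u,w\})$ if $\{u,w\}$ is a signed link, and $A_{uw}=0$ otherwise. The **Signed Common Neighborhood** score [5], [11] is the number of common neighbors with agreeing signs minus the number with disagreeing signs:

$$\mathrm{SCN}(u,v)=\sum_{w\in V}A_{uw}A_{vw}.$$

A graph is **$d$-degenerate** if its nodes can be ordered so that each has at most $d$ later neighbors. Any $n$ nodes of such a graph span at most $dn$ edges. Logarithms are to base 2. For disjoint sets $X$ and $X'$, we write $X\times X'$ for the set of unordered pairs with one end in each.

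We use the following theorem.

**Fact** (Alon and Vu [7]). *The largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$.*

We need it in a different form.

**Lemma 1.** *For every large $b$ there are an invertible $\Phi\in\{0,1\}^{b\times b}$ and a vector $p$ with $\Phi p=\mathbf 1$ such that $R:=p_1=\max_j|p_j|$ satisfies $b^{(1/2-o(1))b}\le R\le b^b$.*

*Proof.* Take an extremal matrix of order $n=b-1$ from the Fact, with rows $r_1,\dots,r_n$. Let $x$ be the column of its inverse that contains the extremal entry, say the $j$th column. The $n$ points $0$ and $r_i$ ($i\neq j$) are affinely independent and orthogonal to $x$, while $r_j\cdot x=1$.

In each of these points $v$, exchange 0 and 1 in the coordinates where $r_j$ equals 1, obtaining $v'$. Negate $x$ in the other coordinates, obtaining $x'$. Then $v'\cdot x'=r_j\cdot x-v\cdot x=1$. The points $v'$ are affinely independent and lie on a hyperplane that misses the origin. Hence they are the rows of an invertible matrix.

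Let $k$ maximize $|x'_k|$. Append a zero column, and then a row with ones exactly in positions $k$ and $b$. The resulting matrix $\Phi$ is invertible, and $p=(x',1-x'_k)$ solves $\Phi p=\mathbf 1$. The largest absolute value in $p$ is attained by a positive entry, either $x'_k$ or $1-x'_k$. Permute the columns to put this entry first. Finally, Cramer's rule gives $R\le b!\le b^b$. □

## III. Attack Model

We follow [5]. The *target links* form a set $H$ of pairs, disjoint from $E$, that carry no signs. Their endpoints form the set $U$ of *target nodes*, and $(U,H)$ is the *target graph*. Removing the sign of a link $\{u,w\}$ sets $A_{uw}=A_{wu}=0$.

**Problem 1** (MINIMUM NEUTRALIZATION). *Given $G$ and $H$, remove as few signs as possible so that $\mathrm{SCN}(u,v)=0$ for all $\{u,v\}\in H$. The minimum is denoted $\mathrm{cost}(G,H)$.*

This is the optimization form of NEUTRALIZING SIGN PREDICTION [5] for SCN, with tolerance $r=0$ and all signs removable. It is always feasible, since the attacker can remove every sign.

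For an integer $S\ge1$, call an instance *$S$-bounded* if $|\mathrm{SCN}(u,v)|\le S$ on all target links. The asymptotic notation below is uniform in $S$.

**Theorem 1.** *The largest cost of an $S$-bounded instance with $t$ target nodes is*
$$S\cdot t^{(1/2+o(1))t}.$$
*The lower bound holds even if $H$ consists of all pairs in $U$ and only one target link has a nonzero score. The upper bound is achieved by a polynomial-time algorithm.*

**Theorem 2.** *There are constants $c,C>0$ with the following property. For $t\ge4$ and $1\le d<t$, let $\beta$ be the largest cost of an $S$-bounded instance whose target graph is $d$-degenerate and has at most $t$ nodes. Then*
$$S\,(2t/d)^{c\,d\log 2d}\le\beta\le S\,(2t/d)^{C\,d\log 2d}.$$
*The upper bound is achieved by a polynomial-time algorithm.*

Running times are measured in the size of the network. We prove the lower bounds in Section IV and the upper bounds in Section V.

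## IV. Lower Bound Analysis

We first reduce the task to constructing suitable weights on pairs of target nodes. We then give two rules for building such weights and combine them.

### A. Certificates

Assign a real *weight* $y_f$ to each pair $f$ of nodes in a set $U$, and let $e_f$ denote the unit vector of $f$.

A *pattern* is a vector $a\in\{-1,0,1\}^U$. It describes the signed links from one outside node to $U$. Its *trace* $\tau(a)$ is the vector with entries $\tau(a)_{uv}=a_ua_v$, indexed by pairs, and its *potential* is $Q(a)=\langle y,\tau(a)\rangle$. A *restriction* of $a$ is obtained by setting some entries to zero.

- A pattern $a$ is **admissible** if $Q(a')\ge Q(a)-1$ for every restriction $a'$ of $a$.
- A pair $f$ is **realizable** if both $e_f$ and $-e_f$ belong to the set $\Sigma$ of finite sums of traces of admissible patterns, with repetitions allowed.

A pattern supported on a single pair $\{u,v\}$ is admissible whenever $y_{uv}a_ua_v\le1$. Consequently,

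$$\text{every }f\text{ with }|y_f|\le1\text{ is realizable, and }-\operatorname{sgn}(y_f)e_f\in\Sigma\text{ for every }f.\tag{1}$$

We call $y$ a **certificate** if all pairs are realizable. Its *height* is $W=\max_f|y_f|$, and its *support* is the set of pairs of nonzero weight.

**Lemma 2.** *Let $y$ be a certificate, and let $s$ be an integer vector indexed by the pairs in $U$. There is a network whose scores on these pairs are $s$, and in which the scores $s'$ after any $k$ removals satisfy*
$$k\ge\langle y,s\rangle-\langle y,s'\rangle.$$

*Proof.* Since all pairs are realizable, $s$ is a sum of traces of admissible patterns. For each summand $a$, create a new node and join it with sign $a_u$ to every $u\in U$ with $a_u\ne0$. Add no other signed links. The scores are then $s$. Removing $k$ signs replaces at most $k$ patterns by restrictions, and each replacement lowers the total potential by at most 1. □

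Suppose that $H$ contains the support of $y$. Choose $f$ with $|y_f|=W$ and take $s=S\operatorname{sgn}(y_f)e_f$. Neutralization forces $\langle y,s'\rangle=0$. We obtain an $S$-bounded instance with one nonzero target score and

$$\mathrm{cost}(G,H)\ge SW.\tag{2}$$

It remains to construct certificates of large height.

### B. Two Rules

**Lemma 3.** *Let $a$ be a pattern with support $J$, and let $f\subseteq J$ be a pair with $y_f\tau(a)_f>0$. Suppose that:*

1. *every other pair $g\subseteq J$ is realizable and satisfies $y_g\tau(a)_g\le0$;*
2. *for each $x\in f$, the sum of $|y_g|$ over the pairs $g\subseteq J$ with $x\in g$ and $g\ne f$ is at least $|y_f|$.*

*Then $f$ is realizable.*

*Proof.* A restriction that keeps both ends of $f$ deletes only nonpositive terms of $Q(a)$. A restriction that drops $x\in f$ deletes all terms at $x$, whose sum is nonpositive, and possibly other nonpositive terms. Hence $a$ is admissible. Cancelling the other pairs from $\tau(a)$ shows that $\operatorname{sgn}(y_f)e_f\in\Sigma$. The opposite vector is in $\Sigma$ by (1). □

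The pattern $a_u=a_v=1$, $a_z=-1$ gives a special case that we use repeatedly.

**Triangle rule.** *If $\{u,z\}$ and $\{v,z\}$ are realizable and $0<y_{uv}\le\min(y_{uz},y_{vz})$, then $\{u,v\}$ is realizable. We say that it is realizable* via $z$.

From now on, fix a large $b$ and take $\Phi$, $p$ and $R$ from Lemma 1. The second rule lets a node $u$ pass from weight $Y$ to weight $RY$ using $b$ new pairs.

**Lemma 4.** *Let $B=\{z_1,\dots,z_b\}$ be a set (the* block*) whose internal pairs have weight 0. Let $u$ and $o$ (the* protector*) be two further nodes, and let $Y>0$. Suppose that $\{u,o\}$ and all pairs $\{o,z_j\}$ are realizable, and that*
$$y_{uo}=Y,\qquad y_{oz_j}\ge RY,\qquad y_{uz_j}=Yp_j\quad(1\le j\le b).$$
*Then all pairs $\{u,z_j\}$ are realizable.*

*Proof.* For a set $I$ of indices, write $p(I)=\sum_{j\in I}p_j$ and $\pi(I)=\sum_{j\in I}y_{oz_j}$. Then $Y|p(I)|\le\pi(I)$.

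Let $J$ be the support of a row of $\Phi$, so that $p(J)=1$. For $\varepsilon=\pm1$, consider the pattern with $a_u=\varepsilon$, $a_o=-1$, $a_{z_j}=1$ for $j\in J$, and zeros elsewhere. Its potential is $\varepsilon Y(p(J)-1)-\pi(J)=-\pi(J)$. Consider a restriction that keeps the block nodes indexed by $I\subseteq J$.

- If it keeps $u$ and $o$, its potential is $-\varepsilon Yp(J\setminus I)-\pi(I)\ge-\pi(J)$.
- If it keeps $u$ and drops $o$, its potential is $\varepsilon Yp(I)\ge-\pi(J)$.
- If it drops $u$, its potential is $0$ or $-\pi(I)$.

Thus the pattern is admissible. Cancelling the pairs already known to be realizable gives $\pm\sum_{j\in J}e_{uz_j}\in\Sigma$.

This holds for every row of $\Phi$, so $\Sigma$ contains all integer combinations of these vectors. By the adjugate formula it contains $\pm\Delta e_{uz_j}$ for each $j$, where $\Delta=|\det\Phi|$. If $p_j\neq0$, add $\Delta-1$ copies of $-\operatorname{sgn}(p_j)e_{uz_j}$, available by (1), to $\Delta\operatorname{sgn}(p_j)e_{uz_j}$. This gives $\operatorname{sgn}(p_j)e_{uz_j}\in\Sigma$, as required. If $p_j=0$, then (1) applies directly. □

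### C. The Amplifying Module

Neither rule suffices alone. Lemma 3 lets us double the largest weight, but our doubling step uses four nodes. Lemma 4 gains a factor of about $\sqrt b$ per node, but it cannot exceed the weights that the protector already has. We therefore do the doubling in a small pool of nodes that is used repeatedly, and we spread each gain to the remaining nodes with Lemma 4.

Set
$$m=2\lceil (b\log b)/2\rceil,\qquad q=\lceil\log^2b\rceil,\qquad L=q^2.$$
Then $m$ is even and $2^m\ge R$. A **module** $M$ is the disjoint union of:

- a *pool*, made of sets $C_1,\dots,C_q$ of size $2m+b$ and sets $C'_1,\dots,C'_q$ of size $2m$;
- sets $F_i=B_i\cup\{o_i,\hat o_i,h_i\}$ with $|B_i|=b$, for $1\le i\le L$.

Its size is $\mu=\mu(b)=q(4m+b)+L(b+3)=(1+o(1))Lb$. Since $\log\mu=(1+o(1))\log b$, we have

$$R^L\ge\mu^{(1/2-o(1))\mu},\qquad \mu(b+1)/\mu(b)\to1.\tag{3}$$

A node $h\notin Z$ is a **$Y$-hub** for a set $Z$ if all pairs in $\{h\}\times Z$ are realizable and have weight $Y$.

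**Lemma 5.** *Let $M$ be a module, let $Z$ be a set disjoint from $M$, and let $Y_0>0$. One can prescribe the weights inside $M$ and on $M\times Z$ so that the following holds for every $y$ that extends the prescription. If some node $h_0$ is a $Y_0$-hub for $M\cup Z$, then all prescribed pairs are realizable, and $h_L$ is an $R^LY_0$-hub for $Z\cup\{\hat o_L\}$.*

We say that $M$ *serves* $Z$.

*Proof.* Let $\Lambda_i=(M\cup Z)\setminus(F_1\cup\dots\cup F_i)$. There are $L$ stages. Give each stage its own index pair $(\alpha,\alpha')\in\{1,\dots,q\}^2$.

**The weights.** In stage $i$, write $Y=R^{i-1}Y_0$, $B=B_i$, $o=o_i$ and $\hat o=\hat o_i$. Split $C_\alpha$ into sets $X_0,\dots,X_{m-1}$ of size 2 and a set $X_m=\hat B$ of size $b$. Split $C'_{\alpha'}$ into sets $X'_0,\dots,X'_{m-1}$ of size 2, and put $X'_m=\{\hat o\}$. Enumerate $B=\{z_1,\dots,z_b\}$ and $\hat B=\{\hat z_1,\dots,\hat z_b\}$, and let $T=(\Lambda_i\cup\{h_i\})\setminus\hat B$. Assign the following weights.

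| Step | Pairs | Weight |
|---|---|---|
| 1 | $X_j\times X'_{j'}$ for $0\le j,j'\le m$ | $(-2)^{\min(j,j')}Y$ |
| 2a | $(B\cup\{o\})\times\{\hat o\}$ | $Y$ |
| 2b | $(B\cup\{o\})\times\{\hat z_j\}$ for $1\le j\le b$ | $p_jY$ |
| 3 | $\{o\}\times B$ | $RY$ |
| 4a | $T\times\{o\}$ | $Y$ |
| 4b | $T\times\{z_j\}$ for $1\le j\le b$ | $p_jY$ |
| 5 | $\{h_i\}\times(\Lambda_i\cup\{\hat o\})$ | $RY$ |

Pairs inside $M$ or in $M\times Z$ that are listed in no stage get weight 0.

No pair is listed twice within a stage. The sets $B,\{o\},\{\hat o\},\hat B,T$ are disjoint, which separates Steps 2–4 from one another. Only these steps involve $B\cup\{o\}$, and the node $h_i$ separates Step 5 from Step 1.

No pair is listed in two stages either. Each pair of stage $i$ lies in $C_\alpha\times C'_{\alpha'}$, or else it lies within $\Lambda_{i-1}$ and meets $F_i$. This description and the table also show that all pairs inside each of $B$, $C_\alpha$ and $C'_{\alpha'}\cup\{\hat o\}$ have weight 0.

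**Realizability.** Assume inductively that $h_{i-1}$ is a $Y$-hub for $\Lambda_{i-1}$.

*Step 1.* Call $\min(j,j')$ the *level* of a pair in $X_j\times X'_{j'}$. Pairs of level 0 are realizable via $h_{i-1}$. Proceeding by induction on the level, let $x\in X_j$ and $x'\in X'_{j'}$ form a pair of level $k\ge1$. Take the pattern equal to $1$ on $\{x\}\cup X_{k-1}$, to $(-1)^k$ on $\{x'\}\cup X'_{k-1}$, and to 0 elsewhere.

Pairs within one side have weight 0. The pair $\{x,x'\}$ contributes $2^kY$ to the potential. The other eight pairs between the sides have level $k-1$, and each contributes $-2^{k-1}Y$. Two of them contain $x$ and two contain $x'$, so Lemma 3 applies. In particular, $\hat o$ is a $2^mY$-hub for $\hat B$.

*Step 2.* The pairs of Step 2a are realizable via $h_{i-1}$. Those of Step 2b are then realizable by Lemma 4, with block $\hat B$ and protector $\hat o$. As $p_1=R$, the node $\hat z_1$ is an $RY$-hub for $B\cup\{o\}$.

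*Step 3.* These pairs are realizable via $\hat z_1$.

*Step 4.* The pairs of Step 4a are realizable via $h_{i-1}$. Those of Step 4b are then realizable by Lemma 4, with block $B$ and protector $o$. Hence $z_1$ is an $RY$-hub for $T$, which contains $h_i$.

*Step 5.* Apply the triangle rule in the following order:

- to $\{h_i\}\times(\Lambda_i\setminus\hat B)$ and to $\{h_i,\hat z_1\}$, via $z_1$;
- to $\{h_i,\hat o\}$, via $\hat z_1$;
- to the rest of $\{h_i\}\times\hat B$, via $\hat o$.

Thus $h_i$ is an $RY$-hub for $\Lambda_i\cup\{\hat o_i\}$, which completes the induction. □

### D. Groups and Sparse Target Graphs

*Proof of the lower bound in Theorem 1.* Choose the largest $b$ with $\mu(b)+1\le t$. By (3), $\mu=(1-o(1))t$. Let $U$ consist of a module $M$, a node $h_0$, and $t-\mu-1$ spare nodes. Give weight 1 to the pairs in $\{h_0\}\times M$, so that $h_0$ is a 1-hub by (1). Apply Lemma 5 with $Z=\emptyset$, and give all remaining pairs weight 0.

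This is a certificate of height at least $R^L\ge t^{(1/2-o(1))t}$. Let $H$ consist of all pairs in $U$ and apply (2). □

*Proof of the lower bound in Theorem 2.* We first construct, for each $\kappa\ge1$, a certificate of height at least $R^{L\kappa}$ on at most $2^\kappa(\mu+1)$ nodes whose support is $3\mu$-degenerate.

Take $2^\kappa$ disjoint modules and run a knockout tournament with $\kappa$ rounds. In each round the remaining modules are divided into couples $(M,Z)$. The module $M$ serves $Z$ and retires, while $Z$ advances. In round $j$ we apply Lemma 5 with $Y_0=R^{L(j-1)}$, so we must supply a $Y_0$-hub for each $M\cup Z$. Pairs that are never assigned a weight get weight 0.

In round 1, the hub is a new node joined to $M\cup Z$ with weight 1.

In round $j>1$, the modules $M$ and $Z$ have just been served by two different modules. By Lemma 5, the first of these contains nodes $h,\hat o$ such that $h$ is a $Y_0$-hub for $M\cup\{\hat o\}$. The second contains nodes $h',\hat o'$ such that $h'$ is a $Y_0$-hub for $Z\cup\{\hat o'\}$. Give weight $Y_0$ to $\{h,h'\}$ and to all pairs in $\{h\}\times Z$.

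No pair is assigned twice in this process. Moreover, $\{h,h'\}$ is the only pair of nonzero weight between the two retired modules. Lemma 3, applied to the pattern equal to $1$ on $h,h'$ and to $-1$ on $\hat o,\hat o'$, therefore shows that $\{h,h'\}$ is realizable. The pairs in $\{h\}\times Z$ are then realizable via $h'$, so $h$ is the required hub. After $\kappa$ rounds we have a certificate of height at least $R^{L\kappa}$.

To bound the degeneracy, list the hubs of round 1 first, then the modules in order of retirement, and the winning module last. A hub of round 1 has $2\mu$ neighbors in the support. The later neighbors of a node in a retired module lie in that module and in the module it serves. The only exception is the node $h_L$, which may also be joined to one other hub and to one other module. Every node therefore has at most $(\mu-1)+\mu+1+\mu=3\mu$ later neighbors.

Now let $d\ge d_0$ for a large constant $d_0$, and choose the largest $b$ with $3\mu(b)\le d$. By (3), $L\log R=\Omega(d\log 2d)$. Since $\mu+1\le d/2$ and $t>d$, we may take
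$$\kappa=\left\lfloor\log\frac{t}{\mu+1}\right\rfloor\ge\left\lfloor\log\frac{2t}{d}\right\rfloor\ge\frac12\log\frac{2t}d.$$
Let $H$ be the support of the certificate. By (2), the cost is at least $SR^{L\kappa}=S(2t/d)^{\Omega(d\log2d)}$.

For $d<d_0$, let $H$ be a matching of $\lfloor t/2\rfloor$ links, each with $S$ private common neighbors joined by positive links. The cost is $S\lfloor t/2\rfloor\ge S(2t)^{1/4}$, which suffices when $c$ is small enough. □

The same certificates apply to other objectives defined in [5].

**Corollary 1.** *Let $H$ consist of all pairs among $t$ nodes, let every sign be removable, and let $r\ge0$ be an integer. Each of the following goals can be feasible and yet require $t^{(1/2-o(1))t}$ removals:*

1. *lowering the largest absolute SCN score on $H$ from $r+1$ to at most $r$;*
2. *lowering the sum of the absolute SCN scores on $H$ from $r+1$ to at most $r$;*
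3. *reversing the sign of every SCN score on $H$, when all these scores are $\pm1$.*

*Proof.* Apply Lemma 2 to the certificate from the proof of Theorem 1. For the first goal take $s=(r+1)\operatorname{sgn}(y)$, coordinatewise. For the second take $s=(r+1)\operatorname{sgn}(y_f)e_f$, where $|y_f|=W$. Both goals are met by removing all signs, and success implies $\langle y,s-s'\rangle\ge W$.

For the third goal, let $s_g=\operatorname{sgn}(y_g)$ on the support of $y$ and $s_g=1$ elsewhere. Build the network of Lemma 2 from two families of admissible patterns whose traces sum to $-s$ and $2s$. Removing all signs of the second family reverses every score. Any reversal has $\langle y,s'\rangle\le0$, so it costs at least $\langle y,s\rangle\ge W$. □

**Remark** (network size). The networks used in (2) need only $S\cdot W^{O(1)}$ nodes, so their cost is at least a fixed power of their size. To see this, track the largest number of patterns needed to express a vector $\pm e_f$ obtained so far. Each use of Lemma 3 involves at most six nodes and multiplies this number by at most 15. Each use of Lemma 4 multiplies it by $b^{O(b)}$, because $\Delta$ and the adjugate entries are at most $b^b$ in absolute value. A stage has $m+O(1)$ successive levels of the first kind and two of the second, for a total factor of $R^{O(1)}$. Merging hubs adds a constant factor per round. The overall factor is thus $R^{O(L\kappa)}=W^{O(1)}$, with $\kappa=1$ for Theorem 1.

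## V. A Matching Attack

We now give an attack that meets the lower bounds. Its basic step lets one node neutralize several of its target links at once. Put $\gamma(\delta)=(12\sqrt\delta)^\delta$.

**Lemma 6.** *Let $v_1,\dots,v_n\in\{-1,0,1\}^\delta$ have sum $s$, where $\|s\|_\infty\le S$ and $S\ge1$. In polynomial time one can find a set $I$ of at most $S\gamma(\delta)$ indices with $\sum_{i\in I}v_i=s$.*

*Proof.* Form a matrix $\Gamma$ whose columns are the distinct vectors among the $v_i$, followed by an *extra* column $-\operatorname{sgn}(s_j)e_j$ for each $j$ with $s_j\ne0$. Let $x$ list the multiplicities of the vectors, followed by the corresponding numbers $|s_j|$. Then $x\ge0$ and $\Gamma x=0$.

Repeatedly subtract from $x$ the largest possible multiple of a nonnegative kernel vector of minimal nonempty support contained in the current support. Linear programming finds such a vector, and each subtraction shrinks the support. We obtain $x=\sum_k\lambda_kc_k$ with $\lambda_k>0$ and at most $3^\delta+\delta$ terms. By minimality, each $c_k$ has at most $\delta+1$ nonzero entries. By Cramer's rule and Hadamard's inequality, we can scale it to be integral with entries at most $\delta^{\delta/2}$.

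Call $c_k$ *idle* if it vanishes on the extra columns, and set
$$x'=x-\sum_{c_k\text{ idle}}\lfloor\lambda_k\rfloor c_k.$$
Then $x'$ is integral, $0\le x'\le x$, and $\Gamma x'=0$. Since $x'$ agrees with $x$ on the extra columns, its other entries select a subfamily of the $v_i$ with sum $s$.

In $x'$, each idle vector has a coefficient below 1. The coefficients of the other vectors sum to at most $\|s\|_1\le\delta S$. Hence
$$\|x'\|_1\le(3^\delta+\delta+\delta S)(\delta+1)\delta^{\delta/2}\le S\gamma(\delta).\qquad\square$$

A **$\delta$-layering** is a partition $U=U_1\cup\dots\cup U_\ell$ in which every $u\in U_i$ has at most $\delta$ neighbors in the target graph within $U_i\cup\dots\cup U_\ell$. Denote this set of neighbors by $P(u)$.

**Algorithm 1** Layered neutralization

```
Input: a signed network G, target links H, a δ-layering U_1, ..., U_ℓ.

remove the signs of all links between two target nodes
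for i = ℓ, ..., 1 do
    for u ∈ U_i with P(u) nonempty do
        for each w with A_uw ≠ 0, form the vector (A_uw · A_vw), v ∈ P(u)
        use Lemma 6 to select a set I of these nodes w with the same vector sum
        remove the sign of {u, w} for every w ∈ I
```

**Lemma 7.** *On an $S$-bounded instance with $t$ target nodes, Algorithm 1 neutralizes all target links in polynomial time, using at most $3t^2S(\gamma(\delta)+1)^\ell$ removals.*

*Proof.* The first line removes at most $t^2/2$ signs and leaves every target score at most $S+t$ in absolute value. After it, a removal at $u$ affects only target links incident to $u$, and it changes each of their scores by at most 1.

The vectors formed at $u$ sum to the current scores on $\{u\}\times P(u)$, so processing $u$ sets these scores to zero. Every target link is set to zero when the later of its endpoints is processed, and it does not change afterwards.

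Let $k_i$ be the largest number of removals made while processing a single node of $U_i\cup\dots\cup U_\ell$, and put $k_{\ell+1}=0$. Consider the score of $\{u,v\}$ with $v\in P(u)$ at the moment when $u\in U_i$ is reached. If $v\in U_i$, this score is either zero or unchanged since the first line. If $v$ is in a higher layer, it has changed by at most $k_{i+1}$. Lemma 6 gives $k_i\le\gamma(\delta)(S+t+k_{i+1})$, and therefore $k_1\le(S+t)(\gamma(\delta)+1)^\ell$. The total number of removals is at most $t^2/2+tk_1$, which is within the stated bound. □

*Proof of the upper bound in Theorem 1.* Use a single layer and $\delta=t-1$. Lemma 7 gives at most $S\cdot2^{O(t)}t^{t/2}$ removals. □

*Proof of the upper bound in Theorem 2.* Let $U_1$ be the set of nodes of degree at most $4d$ in the target graph. Delete these nodes and repeat to obtain $U_2,U_3,\dots$. This is a $4d$-layering.

Every subgraph has average degree at most $2d$, so each round deletes at least half of the remaining nodes. Once at most $4d$ nodes remain, one more round deletes them all. Hence $\ell\le\log(2t/d)$. We also have $\log(\gamma(4d)+1)=O(d\log2d)$ and $t\le(2t/d)^{\log2d}$. Lemma 7 therefore gives at most $S(2t/d)^{O(d\log2d)}$ removals. □

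Finally, the experiments in [5] set the budget according to the number of target links. Our bounds also settle the worst case in that parameter.

**Corollary 2.** *The largest cost of an $S$-bounded instance with at most $\nu$ target links is $S\cdot\nu^{\Theta(\sqrt\nu)}$ as $\nu\to\infty$.*

*Proof.* For the lower bound, apply Theorem 1 with $t=\lfloor\sqrt{2\nu}\rfloor$. For the upper bound, let $\delta=\lceil\sqrt{2\nu}\rceil$. At most $\delta$ nodes of the target graph have degree greater than $\delta$. Put these nodes in $U_2$ and all others in $U_1$. This is a $\delta$-layering, and Lemma 7 applies with $\ell\le2$ and $t\le2\nu$. □
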